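\documentclass{autart}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ca}{\mathcal{C}}

\begin{document}

\begin{frontmatter}
\title{A Lower Bound on the Loss of Passivity\\ in Stochastic Port-Hamiltonian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic port-Hamiltonian neural networks approximate a weakly passive system by models that are passive up to an additive term $\varepsilon t$.
We show that this term cannot be removed once Stratonovich noise or angle variables are allowed.
We construct a weakly passive Stratonovich system on $\R^3$ and a weakly passive It\^o system on a torus, with smooth noise and Hamiltonians of any prescribed finite smoothness.
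Each has a uniform neighborhood that contains no weakly passive network model.
This holds for every width and depth, every piecewise analytic $C^2$ activation, and every Lipschitz learned drift.
Under a uniform bound on the learned coefficients and their Lipschitz constants, the coefficient of the additive term for a fixed-depth spline network with $N$ neurons is at least a negative power of $N$.
For the first system, a negative power is also attained.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A main reason to learn a model in port-Hamiltonian form is that it should not create energy.
For deterministic systems, this costs nothing in accuracy: every Hamiltonian gives a passive model when the interconnection is skew-symmetric and the dissipation is positive semidefinite.
With noise, passivity becomes a second-order differential inequality, which an arbitrarily small approximation error can violate.
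This paper asks whether a careful choice of network can always avoid the violation.

\subsection{Learning Passive Models Under Uncertainty}
Di Persio, Ehrhardt and Outaleb \cite{DEO} introduced \textit{stochastic port-Hamiltonian neural networks} (SPH-NNs).
They proved that these approximate an It\^o \textit{stochastic port-Hamiltonian system} (SPHS) on compact subsets of $\R^n$.
If the target is weakly passive, then for each $\varepsilon>0$ their model can be chosen to satisfy the passivity inequality up to an additive term $\varepsilon t$.

They remove this term in two cases \cite[Section~5]{DEO}.
The first requires the target to dissipate energy at a strictly positive rate everywhere, which is impossible at an interior minimum of the Hamiltonian.
The second assumes the generator inequality for the learned model.
Neither determines whether exactly passive networks exist near a passive system with an energy minimum.

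The approximate guarantee extends directly to two neighboring settings.
One is Stratonovich noise, in which Cordoni, Di Persio and Muradore \cite{CDM} formulate SPHS.
Two of the three benchmarks in \cite{DEO} are Stratonovich equations rewritten in It\^o form.
The other is a state made of angles, which are passed to the network through their sines and cosines, as in \cite{Zhong}.
We show that the exact guarantee fails in both.

\subsection{Related Work on Storage Functions}
Universal approximation is known for neural stochastic differential equations \cite{KPT} and for networks modeling forced Hamiltonian systems \cite{BT}.
Xu and Sivaranjani \cite{XS} give sufficient conditions for restoring dissipativity of a deterministic neural model by perturbing its weights.
These works do not address the density of exactly passive stochastic models.

The closest negative results concern the regularity of certificates.
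Rosier and Sontag \cite{RS} separate continuous, Lipschitz and differentiable storage functions.
Bacciotti and Rosier \cite[Proposition~5.2]{BR}, Ahmadi and El Khadir \cite{AE}, and recently Liu and Fitzsimmons \cite{LF} give asymptotically stable polynomial systems without a local analytic Lyapunov function.
That local obstruction disappears if the system may be approximated: after adding $-\varepsilon x$ to the vector field, there is a local quadratic Lyapunov function.
A lower bound for learning needs an obstruction that survives perturbation of all the coefficients.

Our construction uses three classical ideas.
The first is that of an exceptional minimal set of a foliation \cite{Sacksteder}, obtained, as in Hirsch's stable example \cite{Hirsch}, by gluing pairs of pants along an expanding map.
The second is that a drift tangent to a distribution of rank at least two can be absorbed into Stratonovich noise \cite{ELL}.
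The third is that minima of supersolutions propagate along the noise directions \cite{Bony,SV}.
We prove the versions that we use.

\subsection{Present Work}
We build a passive system whose energy is minimal on a Cantor family of surfaces, with noise tangent to these surfaces.
Moving along the noise can carry a cross-section of the family into either of two disjoint halves of itself.
We show that a nearly passive model must reproduce many generations of this splitting.
If its additive constant is at most $K^{-\ell}$, for a suitable $K$, then its Hamiltonian has at least $2^\ell$ separate wells in one fixed box.
A finite network has only finitely many.

\subsection{Contributions}
First, we construct the two weakly passive targets (Propositions~\ref{prop:strat} and~\ref{prop:ito}).

Second, we prove that every nearby model with $m$ wells has additive constant at least $(2m)^{-\kappa}$ (Theorem~\ref{thm:main}).
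Only the Hamiltonian and the noise covariance need to be close to those of the target, and only uniformly.
The noise may be prescribed or learned, and the drift need not be port-Hamiltonian.

Third, we deduce that no nearby network is weakly passive (Corollary~\ref{cor:none}) and obtain lower bounds in terms of network size (Corollary~\ref{cor:size}).
For spline networks and the Stratonovich target, the power law has the correct form (Proposition~\ref{prop:upper}).
We know of no earlier example of a passive stochastic system at positive distance from all passive network models.

\subsection{Organization of the Paper}
Section~\ref{sec:background} defines the passivity defect and proves an estimate for stochastic flows.
Section~\ref{sec:targets} constructs the targets, and Section~\ref{sec:lower} proves the lower bounds.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and summarize the results.

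\section{Theoretical Background}\label{sec:background}
Vector fields act on functions as first-order differential operators, and $e^{\tau Y}$ denotes the flow of $Y$.
We write $\T^n=(\R/2\pi\mathbb{Z})^n$.
Constants $C$ and $K$ may change from line to line.

\subsection{Stochastic Port-Hamiltonian Systems}
Let $J=-J^\top$ and $R=R^\top\succeq0$. Let $\sigma$ have columns $\sigma_i$, and put $a=\sigma\sigma^\top$. An SPHS is
\begin{equation}\label{eq:system}
dX_t=\bigl(b(X_t)+g(X_t)u_t\bigr)\,dt+\sigma(X_t)\,dW_t,\qquad y=g^\top\nabla H.
\end{equation}
In the \textit{It\^o form}, $b=(J-R)\nabla H$.
In the \textit{Stratonovich form}, the noise term is $\sigma\circ dW_t$, which amounts to taking $b=(J-R)\nabla H+\frac12\sum_i(D\sigma_i)\sigma_i$ in \eqref{eq:system}.
The internal rate of energy production is $r=b\cdot\nabla H+\frac12\Tr(a\nabla^2H)$. In the two forms it equals, respectively,
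\begin{equation}\label{eq:rates}
\tfrac12\Tr(a\nabla^2H)-\nabla H^\top R\nabla H,
\qquad
\tfrac12\sum_i\sigma_i^2H-\nabla H^\top R\nabla H.
\end{equation}
An SPH-NN represents $H$ and $\sigma$ by feedforward networks, and $J$ and $R$ by network expressions with the required symmetry and sign \cite{DEO}.
On $\T^n$, the network inputs are $(\cos x_i,\sin x_i)_{i\le n}$.

\subsection{The Passivity Defect}
Let $\X$ be a closed ball in $\R^n$ or the torus $\T^n$.

\begin{defn}[Models and their defect]
A \textit{model} on $\X$ is a triple $(\hat H,\hat b,\hat\sigma)$ with $\hat H\in C^2$ and $\hat b,\hat\sigma$ Lipschitz. Any finite number of noise channels is allowed.
The model is \textit{$M$-regular} if the sup norms and Lipschitz constants of $\hat b$ and $\hat\sigma$ are at most $M$, using the Frobenius norm for $\hat\sigma$.
With $\hat a=\hat\sigma\hat\sigma^\top$, its \textit{passivity defect} is
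\[
\hat c=\max\Bigl\{0,\max_{\X}\hat r\Bigr\},\qquad
\hat r=\hat b\cdot\nabla\hat H+\tfrac12\Tr(\hat a\nabla^2\hat H).
\]
\end{defn}

Add an input and an output as in \eqref{eq:system}, and let $\tau_\X$ be the exit time from $\X$.
Then $\hat c$ is the least $c\ge0$ such that
\[
\mathbb{E}\hat H(\widehat X_{t\wedge\tau_\X})\le\hat H(x_0)
+\mathbb{E}\int_0^{t\wedge\tau_\X}u_s^\top\hat y(\widehat X_s)\,ds+ct
\]
for all initial states, continuous inputs and times.
This follows from It\^o's formula, letting $t\downarrow0$ at interior points for the converse.
Thus the model is weakly passive on $\X$ exactly when $\hat c=0$.

Suppose that the target has $r\le0$.
The expressions \eqref{eq:rates} depend continuously on $(H,R,\sigma)\in C^2\times C^0\times C^1$.
Simultaneous approximation of functions and derivatives \cite{HSW} therefore gives SPH-NNs with $\hat c\le\varepsilon$, for every $\varepsilon>0$, in either form and on either state space.
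This is the argument of \cite{DEO}. The question is whether $\hat c=0$ can be achieved.

\subsection{The Confinement Lemma}
We use Kolmogorov's continuity theorem in the following form \cite[Section~1.4]{Kunita}.
Suppose that a random field on a fixed box in $\R^{n_1}$ satisfies
$\|\Xi_p-\Xi_{p'}\|_{L^{8n_1}}\le A|p-p'|^{1/2}$.
Then it has a continuous version whose $\frac14$-H\"older seminorm satisfies $\mathbb{E}[\Xi]_{1/4}\le CA$.
Below, $n_1=n+4$.

Fix an $M$-regular model, a smooth function $\varkappa\colon\X\to[0,1]$ vanishing near $\partial\X$, a number $\lambda\in(0,1]$, and finitely many smooth vector fields $\tilde\xi$ on $\X$.
A \textit{steered flow} $F_\tau(x)$, $0\le\tau\le1$, is the continuous solution map of
\begin{equation}\label{eq:steered}
dX_\tau=\bigl[\varkappa^2(\hat a\tilde\xi+\lambda^2\hat b)\bigr](X_\tau)\,d\tau
+\lambda[\varkappa\hat\sigma](X_\tau)\,dW_\tau,\qquad X_0=x.
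\end{equation}
We extend the coefficients to $\R^n$ by zero or by periodicity. The flow preserves $\X$.
The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq:increments}
\|F_\tau(x)-F_{\tau'}(x')\|_{L^{8n_1}}\le K\bigl(|x-x'|+|\tau-\tau'|^{1/2}\bigr),
\end{equation}
uniformly in $\lambda$.
A \textit{chain of length $\ell$} is a composition $\Xi(x,\tau)$ of at most $\ell$ steered flows driven by independent Brownian motions.
Here $\tau\in[0,1]^4$, and each flow runs for time $1$ or for one of the times $\tau_1,\dots,\tau_4$.

\begin{lem}\label{lem:confinement}
Let $\epsilon>0$ satisfy $\epsilon\ge\hat c$, and put $v=\hat H-\min_\X\hat H+\epsilon$.
Let $\varphi$ be Lipschitz on $\X$, and let $\delta,\eta>0$ be such that $v\ge\eta$ on $\{\varphi\ge\delta\}$.
Every chain of length $\ell\ge1$ satisfies
\begin{equation}\label{eq:moment}
\mathbb{E}\sqrt{v(\Xi(x,\tau))}\le K^\ell\sqrt{v(x)}
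\end{equation}
and, for $0<\theta\le1$,
\begin{equation}\label{eq:confinement}
\mathbb{P}\bigl(\exists\,x,\tau:\ v(x)\le\theta,\ \varphi(\Xi(x,\tau))>2\delta\bigr)\le K^\ell\theta^{1/(16n_1)}.
\end{equation}
The constant $K$ depends only on $\X,M,\lambda,\varkappa,\varphi,\delta,\eta$ and the fields $\tilde\xi$.
\end{lem}

\begin{pf}
Let $\mathcal{G}$ be the generator of \eqref{eq:steered}, and put $\omega=|\hat\sigma^\top\nabla v|/v$.
Since $\hat r\le\epsilon\le v$,
\[
\mathcal{G}\sqrt v
\le\varkappa^2\sqrt v\Bigl(\frac{\lambda^2}{2}-\frac{\lambda^2\omega^2}{8}+\frac{|\hat\sigma^\top\tilde\xi|\,\omega}{2}\Bigr)
\le\sqrt v\Bigl(\frac{\lambda^2}{2}+\frac{|\hat\sigma^\top\tilde\xi|^2}{2\lambda^2}\Bigr).
\]
It\^o's formula and Gronwall's inequality give \eqref{eq:moment} for one flow. Independence gives it for a chain.
Iterating \eqref{eq:increments} in the same way and applying Kolmogorov's theorem gives $\mathbb{E}[\Xi]_{1/4}\le K^\ell$.

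For $0<\varrho\le1$, choose a $\varrho$-net inside $\{v\le\theta\}\times[0,1]^4$ with at most $C\varrho^{-n_1}$ points.
By \eqref{eq:moment}, each net point has $\varphi(\Xi)\ge\delta$ with probability at most $K^\ell\sqrt{\theta/\eta}$.
If this happens at no net point and $\operatorname{Lip}(\varphi)[\Xi]_{1/4}\varrho^{1/4}\le\delta$, the event in \eqref{eq:confinement} does not occur.
Its probability is therefore at most $K^\ell(\varrho^{-n_1}\theta^{1/2}+\varrho^{1/4})$.
Take $\varrho=\theta^{1/(4n_1)}$.
\end{pf}

\section{Two Passive Target Systems}\label{sec:targets}
Fix an integer $k\ge3$, put $p=3(k+1)$, and let $\mathcal{K}=\{x\in\R^3:|x|\le40\}$.
In both targets, $J=-J^\top$, $R\succeq0$ and $g$ are arbitrary constant matrices.

\subsection{A Cantor Family of Surfaces}
Let $f(z)=z^2-6$, with inverse branches $f_\pm(z)=\pm\sqrt{z+6}$.
Let $\Ca$ be the set of complex numbers with bounded orbit under $f$.
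Points with $|z|>3$ escape to infinity, while $f_\pm$ are contractions of the disc $|z|\le3$ that map $[-3,3]$ into itself.
Thus $\Ca$ is a real Cantor set, and
\[
\Ca=f_+(\Ca)\cup f_-(\Ca)\subset\{z\in\R:\sqrt3\le|z|\le3\}.
\]
The Green function $\gamma(z)=\lim_j2^{-j}\log^+|f^j(z)|$ is continuous, vanishes exactly on $\Ca$, is harmonic off $\Ca$, and tends to infinity with $|z|$.
It satisfies $\gamma\circ f=2\gamma$ \cite[Section~9]{Milnor}.

\begin{lem}\label{lem:green}
The function $\gamma^p$ belongs to $C^k(\R)$.
\end{lem}

\begin{pf}
Let $|z|\le4$ and $d=\dist(z,\Ca)>0$. Let $j$ be the first index with $|f^j(z)|>4$.
Then $|f^j(z)|\le22$, so $\gamma(z)\le C2^{-j}$.
Since $f$ is $8$-Lipschitz on $|z|\le4$, we have $1\le\dist(f^j(z),\Ca)\le8^jd$. Hence $\gamma(z)\le Cd^{1/3}$.

As $\gamma$ is positive and harmonic on the disc of radius $d$ about $z$, we have $|\gamma^{(i)}(z)|\le C_i\gamma(z)d^{-i}$.
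It follows that $|(\gamma^p)^{(i)}(z)|\le Cd^{k+1-i}$ for $i\le k$.
Thus the derivatives through order $k$ exist and vanish on $\Ca$, and they are continuous.
\end{pf}

Choose smooth functions $\alpha,\beta\colon[0,1]\to[0,1]$ as follows.
Let $\alpha=0$ on $[0,\frac14]$ and $\alpha=1$ on $[\frac12,1]$.
Let $\beta=0$ on $[0,\frac12]$, $\beta'>0$ on $(\frac12,\frac34)$, and $\beta=1$ on $[\frac34,1]$.
With $q_*=(5,0)$, define on $\R^2\times[0,1]$
\begin{equation}\label{eq:zeta}
\zeta(q,s)=(1-\beta(s))\bigl[(1+4\alpha(s))\,|q-\alpha(s)q_*|-5\bigr]+\beta(s)f(|q|-5).
\end{equation}
Near $s=0$, the level set $\zeta=z$ consists of one circle in each plane of constant $s$.
Near $s=1$, it consists of two concentric circles.

\begin{lem}\label{lem:surfaces}
On $\{|\zeta|\le4\}$, the following hold.
\begin{enumerate}
\item We have $|q|\le14$, and $\zeta$ is smooth with no critical point.
\item If $\nabla_q\zeta=0$, then $\partial_s\zeta<0$ and $\nabla_q^2\zeta(q,q)>0$.
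\item Each surface $P_z=\{\zeta=z\}$, $|z|\le4$, is connected.
\end{enumerate}
\end{lem}

\begin{pf}
For $s\le\frac12$ we have $\frac15\le|q-\alpha q_*|\le9$. For $s\ge\frac34$ we have $\sqrt2\le\bigl||q|-5\bigr|\le\sqrt{10}$.
In both ranges, $\nabla_q\zeta\ne0$.

For $\frac12\le s\le\frac34$, write $\zeta=(1-\beta)\zeta_0+\beta\zeta_1$, where
\[
\zeta_0=5|q-q_*|-5,\qquad \zeta_1=(|q|-5)^2-6.
\]
Both functions are at least $19$ if $q=0$ or $|q|\ge10$, and both are at most $-5$ at $q_*$.
These points are therefore excluded, which gives smoothness.
For $|q|\le10$, the number $d=\bigl||q|-5\bigr|$ is at most $\min\{5,|q-q_*|\}$. Hence
\[
\zeta_0-\zeta_1\ge1+5d-d^2\ge1.
\]
Thus $\partial_s\zeta<0$ for $\frac12<s<\frac34$.
In that range, convexity of $\zeta_0$ also gives $\nabla_q^2\zeta(q,q)\ge2\beta|q|^2>0$. This proves (1) and (2).

The surface $P_z$ is one tube for $s\le\frac12$ and two tubes for $s\ge\frac34$.
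In between, it is the graph $\beta(s)=(\zeta_0-z)/(\zeta_0-\zeta_1)$ over $\{\zeta_1<z<\zeta_0\}$.
This region is an open annulus with a closed disc removed, so it is connected.
The closure of the graph meets all three tubes, proving (3).
\end{pf}

Identify $s=0$ with $s=1$, and embed $\{|q|<15\}\times\R/\mathbb{Z}$ in the interior of $\mathcal{K}$ by
\[
x=\bigl((20+q_1)\cos2\pi s,\ (20+q_1)\sin2\pi s,\ q_2\bigr).
\]
The function
\[
h=2^{-s}\gamma(\zeta)
\]
is well defined after the identification.
Indeed, $\gamma\circ f=2\gamma$ shows that $h=2^{-s}\gamma(|q|-5)$ in the chart $-\frac14<s<\frac14$.
For local calculations in this chart, we use $|q|-5$ in place of $\zeta$.

Put $h_0=\frac12\min\{\gamma(z):z\in\R,\ |z|\ge4\}$, $U=\{h<h_0\}$ and $Z=\{h=0\}$.
We have $|\zeta|<4$ on $U$, and $\{h\le h_1\}$ is a compact subset of $U$ for each $h_1<h_0$.
The plane field $E=\ker d\zeta$ is smooth on $U$, and equals $\ker d|q|$ near the identified ends.
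The set $Z$ is the union of the surfaces $P_z$ with $z\in\Ca$.

\subsection{The Stratonovich Target}
\begin{prop}\label{prop:strat}
There exist $H\in C^k(\R^3)$ and $\sigma\in C_c^\infty(U,\R^{3\times5})$ such that:
\begin{enumerate}
\item $H\ge0$, $H^{-1}(0)=Z$, and $H=1+|x|^2$ outside $U$;
\item the range of $\sigma$ is contained in $E$, and equals $E$ near $Z$;
\item $\sum_i\sigma_i^2H\le0$ on $\R^3$.
\end{enumerate}
In particular, the Stratonovich SPHS with these coefficients is weakly passive.
\end{prop}

\begin{pf}
Let $\Pi$ be the orthogonal projection onto $E$ for the flat metric in $(q_1,q_2,s)$.
Let $E_1,E_2,E_3$ be the projections of the three coordinate fields, and let $V=\Pi(q\cdot\nabla_q)$.
For constants $\Lambda,\omega>0$ and $j=1,2$, define
\[
\begin{aligned}
V_{2j-1}&=\cos(\omega q_j)E_j+\sin(\omega q_j)E_3,\\
V_{2j}&=-\sin(\omega q_j)E_j+\cos(\omega q_j)E_3,
\end{aligned}
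\qquad V_5=\Lambda V.
\]
These fields span $E$. The product rule gives
\[
V_{2j-1}^2+V_{2j}^2=E_j^2+E_3^2+\omega(\Pi_{jj}E_3-\Pi_{j3}E_j).
\]
The expression in parentheses vanishes for $j=3$. Its sum over $j=1,2$ is therefore $(\Tr\Pi)E_3-\Pi E_3=E_3$. Consequently,
\[
\mathcal{A}:=\sum_{i=1}^5V_i^2=E_1^2+E_2^2+2E_3^2+\Lambda^2V^2+\omega E_3.
\]

All these fields annihilate $\zeta$.
With $\mu=p\log2$, we have $h^p=e^{-\mu s}\gamma(\zeta)^p$, and hence $\mathcal{A}h^p=\Theta h^p$, where
\[
\Theta=\Theta_0+\Lambda^2\bigl(\mu^2(Vs)^2-\mu V^2s\bigr)-\omega\mu|E_3|^2.
\]
Here $\Theta_0$ is smooth on $U$ and independent of $\Lambda$ and $\omega$.

At a zero of $E_3$ we have $\nabla_q\zeta=0$, $V=q\cdot\nabla_q$ and $Vs=0$. At that point,
\[
0=V^2\zeta=\nabla_q^2\zeta(q,q)+(\partial_s\zeta)V^2s,
\]
so $V^2s>0$ by Lemma~\ref{lem:surfaces}.
Choose $\Lambda$ so large that $\Theta_0+\Lambda^2(\mu^2(Vs)^2-\mu V^2s)$ is negative on the compact set $\{E_3=0,\ h\le h_0/2\}$.
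It is then negative on an open neighborhood of that set.
On the rest of $\{h\le h_0/2\}$, $|E_3|$ is bounded away from zero.
For large $\omega$, we thus have $\Theta\le0$ throughout $\{h\le h_0/2\}$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,h_0/4]$ and to $0$ on $[h_0/3,\infty)$. On $U$, set
\[
\sigma_i=\chi(h)V_i,\qquad H=\chi(h/2)h^p+(1-\chi(h/2))(1+|x|^2).
\]
Extend these by $0$ and $1+|x|^2$, respectively.
The cutoffs are constant near $Z$, and $h$ is smooth on $U\setminus Z$.
Together with Lemma~\ref{lem:green}, this gives the stated regularity, (1) and (2).
Near the support of $\sigma$ we have $H=h^p$, so
\[
\sum_i\sigma_i^2H=\chi(h)^2\,\Theta h^p+p\,h^{p-1}\chi(h)\chi'(h)\sum_i(V_ih)^2\le0.
\]
By \eqref{eq:rates}, $r\le0$.
The coefficients of \eqref{eq:system} are globally Lipschitz and $\nabla H$ has linear growth, so the passivity inequality also holds without stopping.
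\end{pf}

\subsection{Steering Along the Noise}
Call a vector field \textit{admissible} if it equals $a\xi$ for some $\xi\in C_c^\infty(U,\R^3)$.
Admissible flows preserve $Z$, since $\zeta$ is locally constant along them.
Near $Z$, the matrix $a$ has constant rank and range $E$.
Hence a smooth section of $E$ defined near a compact subset of $Z$ agrees near that subset with an admissible field.

Let $\iota(z)=(25+z,0,0)$. This is the point with $q=(5+z,0)$ and $s=0$.
For a small fixed $\rho>0$, put
\[
Q=[21.5,28.5]\times[-\rho,\rho]^2,\qquad Q'=[21,29]\times[-2\rho,2\rho]^2.
\]
Let $Q_\pm$ and $Q'_\pm$ be their intersections with $\{\pm(x_1-25)>0\}$.
With $z=|q|-5$, the functions $(z,x_2,x_3)$ are coordinates near $Q'$. In these coordinates,
\[
Z\cap Q=\Ca\times[-\rho,\rho]^2,\qquad Z\cap Q'=\Ca\times[-2\rho,2\rho]^2.
\]
We take $\rho$ small enough that $Z\cap Q'$ misses the plane $x_1=25$.

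Let $\Gamma\subset[0,1]^4$ be the polygonal path through $(0,0,0,0)$, $(1,0,0,0)$, $(1,1,0,1)$ and $(1,1,1,1)$, in that order.

\begin{lem}\label{lem:steering}
There are admissible fields $S,Y_+,Y_-$ and finitely many admissible fields $T_j$ with the following properties. Define
\begin{equation}\label{eq:maps}
\begin{gathered}
A_\pm=e^{Y_\pm}e^S,\qquad B_\pm=e^{-Y_\pm}e^S,\\
\Phi_{\pm,\tau}=e^{-\tau_4Y_\pm}e^{\tau_3S}e^{\tau_2Y_\pm}e^{\tau_1S}.
\end{gathered}
\end{equation}
Then:
\begin{enumerate}
\item[(S1)] for each $x\in Z$, some $e^{T_j}(x)$ lies in $\interior Q$;
\item[(S2)] $A_\pm(Z\cap Q')\subset\interior Q_\pm$ and $B_\pm(Z\cap Q'_\pm)\subset\interior Q$;
\item[(S3)] $\Phi_{\pm,\tau}(Z\cap Q)\subset\interior Q'$ for all $\tau\in\Gamma$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $x\in P_z$ with $z\in\Ca$.
By Lemma~\ref{lem:surfaces}, a smooth embedded arc in $P_z$ joins $x$ to a point of $\interior Q$ near $\iota(z)$.
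We can choose it to avoid $s\in\{0,1\}$, except possibly at $x$.
Extend its velocity to a smooth field and apply $\Pi$.
This yields an admissible field whose time-one map sends $x$, and hence a neighborhood of $x$, into $\interior Q$. Compactness gives (S1).

For $|z|\le4$, let $\varrho(z,s)$ be the unique positive solution of
\[
(1-\beta)\bigl((1+4\alpha)\varrho-5\bigr)+\beta(\varrho^2-6)=z.
\]
It is smooth, and $\varrho<5$ for $s\ge\frac12$.
Choose smooth unit vectors $\mathbf{n}_\pm(s)$ equal to $(1,0)$ near $s=0$ and to $(\pm1,0)$ for $s\ge\frac14$.
Put $q_\pm(z,s)=\alpha q_*+\varrho\,\mathbf{n}_\pm$.
By \eqref{eq:zeta}, the curve $s\mapsto(q_\pm(z,s),s)$ lies in $P_z$. It runs from $\iota(z)$ to $\iota(f_\pm(z))$.
For $z\in\Ca$, it is an integral curve of
\[
\Pi\bigl(\partial_s+(\partial_sq_\pm)(\zeta,s)\cdot\nabla_q\bigr).
\]
This field equals $\partial_s$ near the identified ends, so it is smooth on $U$.
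Let $Y_\pm$ be admissible and agree with it near $Z$. Then
\[
e^{Y_\pm}\iota(z)=\iota(f_\pm(z))\qquad(z\in\Ca).
\]

Let $S$ be admissible and agree near $Z\cap Q'$ with $-\nu(x_2\partial_{x_2}+x_3\partial_{x_3})$, in the coordinates $(z,x_2,x_3)$.
Its forward flow preserves $Z\cap Q$ and $Z\cap Q'$.
As $\nu\to\infty$, we have the uniform limits
\[
A_\pm\to\iota(f_\pm(z))\ \text{ on }Z\cap Q',\qquad
B_\pm\to\iota(f(z))\ \text{ on }Z\cap Q'_\pm.
\]
This gives (S2) for large $\nu$.

On the first segment of $\Gamma$, $\Phi_{\pm,\tau}=e^{\tau_1S}$. On the second, $\Phi_{\pm,\tau}=e^S$.
On the third, $\Phi_{\pm,\tau}=e^{-Y_\pm}e^{\tau_3S}A_\pm$.
This last map tends to $\iota(z)$ uniformly in $\tau_3$, because $e^{\tau_3S}$ preserves the first coordinate and does not increase $|(x_2,x_3)|$.
This proves (S3).
\end{pf}

\subsection{The It\^o Target}
The first-order term in $\sum_i\sigma_i^2$ can be produced by It\^o noise in additional angle variables.

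\begin{prop}\label{prop:ito}
There exist an integer $n$, a trigonometric polynomial map $\phi\colon\T^n\to\R^3$ whose image contains $\mathcal{K}$, and a smooth matrix field $\tilde\sigma$ on $\T^n$ such that, with $\tilde a=\tilde\sigma\tilde\sigma^\top$,
\begin{equation}\label{eq:lift}
D\phi\,\tilde a\,D\phi^\top=a\circ\phi,\qquad
\Tr\bigl(\tilde a\nabla^2(H\circ\phi)\bigr)=\Bigl(\sum_i\sigma_i^2H\Bigr)\circ\phi.
\end{equation}
In particular, the It\^o SPHS on $\T^n$ with Hamiltonian $H\circ\phi$ and noise $\tilde\sigma$ is weakly passive.
\end{prop}

\begin{pf}
On $\T^2$, let $\psi(\vartheta)=\cos\vartheta_1+\cos\vartheta_2+\cos(\vartheta_1+\vartheta_2)$.
The values of its Hessian form on $(1,0)$, $(0,1)$ and $(1,-1)$ sum to $-2\psi$.
They are never all zero, because the three cosines cannot vanish together.
Thus the Hessian has a positive direction where $\psi\le0$ and a negative direction where $\psi\ge0$.
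By compactness, these statements extend to $\psi\le\delta_1$ and $\psi\ge-\delta_1$, respectively, for some $\delta_1>0$.

Choose $j_0$ with $(j_0-1)\delta_1>4$, and put $\Psi=\sum_{j=1}^{j_0}\psi(\vartheta^j)$ on $(\T^2)^{j_0}$.
Where $|\Psi|\le1$, at least two summands are at most $\delta_1$, and at least two are at least $-\delta_1$.
There, $\nabla^2\Psi$ has at least two eigenvalues of each sign, so it is indefinite on every hyperplane.

The function $\Psi$ takes every value in $[-1,1]$.
By Sard's theorem and compactness, this interval contains an interval of regular values.
Hence there is an affine function $\phi_0$ of $\Psi$ such that $[-40,40]$ consists of attained regular values of $\phi_0$, and $\nabla^2\phi_0$ is indefinite on $\ker d\phi_0$ over these values.
Let $\phi$ be the product of three copies of $\phi_0$, so that $n=6j_0$.

The map $\phi$ is a submersion on $O=\phi^{-1}(\interior\mathcal{K})$.
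A smooth right inverse of $D\phi$ gives fields $\tilde\sigma_1,\dots,\tilde\sigma_5$, compactly supported in $O$, with $D\phi\,\tilde\sigma_i=\sigma_i\circ\phi$. Set
\[
\mathbf{d}=\sum_{i=1}^5\Bigl[\bigl((D\sigma_i)\sigma_i\bigr)\circ\phi-\nabla^2\phi(\tilde\sigma_i,\tilde\sigma_i)\Bigr]\in C_c^\infty(O,\R^3).
\]
Cover its support by finitely many open sets $O_j\subset O$ carrying smooth fields $\mathbf{v}_{jl}^\pm$, $l=1,2,3$, with
\[
D\phi\,\mathbf{v}_{jl}^\pm=0,\qquad \nabla^2\phi(\mathbf{v}_{jl}^\pm,\mathbf{v}_{jl}^\pm)=\pm\mathbf{e}_l.
\]
Here $\mathbf{e}_l$ is the $l$th basis vector of $\R^3$. Such fields exist locally by indefiniteness in the $l$th factor.
Choose $\chi_j\in C_c^\infty(O_j)$ with $\sum_j\chi_j^2=1$ on the support of $\mathbf{d}$.
Append to $\tilde\sigma_1,\dots,\tilde\sigma_5$ all the columns $\chi_j(1\pm\mathbf{d}_l/4)\mathbf{v}_{jl}^\pm$.

The new columns lie in $\ker D\phi$, which gives the first identity in \eqref{eq:lift}.
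Since $(1+t/4)^2-(1-t/4)^2=t$, the values of $\nabla^2\phi$ on them sum to $\mathbf{d}$.
The chain rule now gives the second identity.
Passivity follows from \eqref{eq:rates} and Proposition~\ref{prop:strat}.
\end{pf}

\section{Lower Bound Theorem for the Passivity Defect}\label{sec:lower}
We treat the two targets together, using the notation
\[
(\X,\phi,H_*,a_*)=
\begin{cases}
(\mathcal{K},\mathrm{id},H,a)&\text{for the Stratonovich target},\\
(\T^n,\phi,H\circ\phi,\tilde a)&\text{for the It\^o target}.
\end{cases}
\]
In both cases, $H_*=H\circ\phi$ and $D\phi\,a_*D\phi^\top=a\circ\phi$.
The \textit{number of wells} $m(\hat H)\in\{1,2,\dots,\infty\}$ is the supremum, over $\theta\in\R$, of the number of connected components of
\[
\{x\in\phi^{-1}(Q):\hat H(x)\le\theta\}.
\]

\begin{thm}[\textbf{Lower bound on the defect}]\label{thm:main}
For either target there exists $\varepsilon_0>0$ with the following property.
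For every $M$ there is $\kappa>0$ such that each $M$-regular model with
\begin{equation}\label{eq:close}
\sup_\X|\hat H-H_*|\le\varepsilon_0,\qquad \sup_\X\|\hat a-a_*\|\le\varepsilon_0
\end{equation}
and $m(\hat H)<\infty$ satisfies
\[
\hat c\ge\bigl(2m(\hat H)\bigr)^{-\kappa}.
\]
\end{thm}

\begin{pf}
We say that a point or subset of $\X$ lies \textit{over} a subset of $\R^3$ if $\phi$ maps it into that subset.

\textit{Step 1: choice of tolerances.}
Write $Z_\delta=\{x\in\R^3:\dist(x,Z)\le2\delta\}$.
By compactness, we can fix $\delta>0$ with two properties.
First, $Z_\delta\cap Q'$ misses the plane $x_1=25$.
Second, (S1)--(S3) remain true when $Z$ is replaced by $Z_\delta$ and an arbitrary error of norm at most $\delta$ is added after each flow.

Put $\eta=\frac13\inf\{H(x):\dist(x,Z)\ge\delta\}>0$, and require $\varepsilon_0\le\eta$.
Since $\min H_*=0$, condition \eqref{eq:close} gives
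\begin{equation}\label{eq:gap}
\hat H-\min_\X\hat H\ge\eta\quad\text{on }\{\varphi\ge\delta\},\qquad
\text{where }\varphi=\dist(\phi(\cdot),Z).
\end{equation}

\textit{Step 2: the model can follow the admissible flows.}
Let $Y=a\xi$ be one of the fields $S$, $\pm Y_+$, $\pm Y_-$, $T_j$.
Associate with it the steered flow \eqref{eq:steered} with $\tilde\xi=D\phi^\top(\xi\circ\phi)$.
Take $\varkappa=1$ on the supports of all these fields $\tilde\xi$.
By \eqref{eq:close},
\[
|\varkappa^2D\phi\,\hat a\tilde\xi-Y\circ\phi|\le C\varepsilon_0,
\]
where $C$ depends only on the target.
Apply It\^o's formula to $\phi(F_\tau(x))$, and then Gronwall's inequality with the Lipschitz constant of $Y$. This gives
\[
\sup_{x,\tau}\bigl|\phi(F_\tau(x))-e^{\tau Y}\phi(x)\bigr|
\le C\varepsilon_0+K_0\lambda\Bigl(1+\sup_{x,\tau}|\mathcal{M}_\tau(x)|\Bigr),
\]
where $\mathcal{M}_\tau(x)=\int_0^\tau[\varkappa D\phi\,\hat\sigma](F_t(x))\,dW_t$ and $K_0$ depends only on the target and $M$.
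By the Burkholder--Davis--Gundy inequality, $\mathcal{M}$ also satisfies an estimate of the form \eqref{eq:increments}.
Since $\mathcal{M}_0=0$, Kolmogorov's theorem bounds $\mathbb{E}\sup|\mathcal{M}|$ in terms of the target and $M$, uniformly in $\lambda$.

Fix $\varepsilon_0\le\eta$ with $C\varepsilon_0\le\delta/2$. This choice is independent of $M$.
Then fix $\lambda=\lambda(M)$ so small that each steered flow satisfies
\begin{equation}\label{eq:accurate}
\sup_{x,\tau}\bigl|\phi(F_\tau(x))-e^{\tau Y}\phi(x)\bigr|\le\delta
\end{equation}
with probability at least $\frac12$.

\textit{Step 3: construction of $2^\ell$ points of low energy.}
Let $\ell\ge1$ and $\epsilon=K_1^{-\ell}$, where $K_1=K_1(M)>1$ is chosen below.
Assume that $\hat c\le\epsilon$. We will show that $m(\hat H)\ge2^\ell$.

Put $v=\hat H-\min\hat H+\epsilon$, and let $x_*$ minimize $\hat H$.
By \eqref{eq:gap}, $x_*$ lies over $Z_\delta$.
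Let $F^0$ be a steered flow for the field $T_j$ that Step~1 provides at $\phi(x_*)$.

For each $1\le i\le\ell$ and each sign, take four steered flows, associated with $S$, $Y_\pm$, $S$ and $-Y_\pm$.
As in \eqref{eq:maps}, use the first two to form $A^i_\pm$, the last two to form $B^i_\pm$, and all four to form $\Phi^i_{\pm,\tau}$.
Along $\Gamma$, the maps $\Phi^i_{\pm,\tau}$ join the identity to $B^i_\pm A^i_\pm$.
Take all $8\ell+1$ flows to be independent.
They all satisfy \eqref{eq:accurate} with probability at least $2^{-8\ell-1}$.

For a word $w\in\{+,-\}^\ell$, define
\[
x^w_{\ell+1}=F^0_1(x_*),\qquad x^w_i=A^i_{w_i}(x^w_{i+1})\quad(i=\ell,\dots,1).
\]
We require that $v(x^w_1)\le\sqrt\epsilon$ for every $w$.
We also require that, for every $w$, the following points lie over $Z_\delta$:
\begin{enumerate}
\item[(a)] $x^w_i$, for $1\le i\le\ell+1$;
\item[(b)] $B^j_{w_j}\cdots B^1_{w_1}(x)$, for $0\le j\le\ell$ and all $x$ with $v(x)\le\sqrt\epsilon$;
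\item[(c)] $B^j_{w_j}\cdots B^{i+1}_{w_{i+1}}\Phi^i_{w_i,\tau}(x^w_{i+1})$, for $1\le i\le j\le\ell$ and all $\tau\in\Gamma$.
\end{enumerate}
Empty compositions are the identity.

No flow occurs twice in any one of these compositions.
They form at most $2^\ell(\ell+2)^2$ chains of length $4\ell+1$, each started in $\{v\le\sqrt\epsilon\}$.
Apply \eqref{eq:moment} and Markov's inequality to the first requirement, using $v(x_*)=\epsilon$.
Apply \eqref{eq:confinement} with $\theta=\sqrt\epsilon$ to the second, using \eqref{eq:gap}.
The probability that some requirement fails is at most
\[
K^\ell\bigl(\epsilon^{1/4}+\epsilon^{1/(32n_1)}\bigr).
\]
For large $K_1$, this is less than $2^{-8\ell-1}$ for every $\ell\ge1$.
We can therefore fix a realization in which every flow satisfies \eqref{eq:accurate} and all the requirements hold.

\textit{Step 4: the points lie in different wells.}
By Step~1, (S1), (S2) and (a), the point $x^w_{\ell+1}$ lies over $Q$, and $x^w_i$ lies over $Q_{w_i}$ for $i\le\ell$.
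Let $\mathcal{D}^w_0$ be the component of $\{v\le\sqrt\epsilon\}\cap\phi^{-1}(Q)$ containing $x^w_1$. For $1\le j\le\ell$, put
\[
\mathcal{D}^w_j=B^j_{w_j}(\mathcal{D}^w_{j-1})\cup\{\Phi^j_{w_j,\tau}(x^w_{j+1}):\tau\in\Gamma\}.
\]
By (b) and (c), all these sets lie over $Z_\delta$.

We show by induction that $\mathcal{D}^w_j$ is connected, contains $x^w_{j+1}$, and lies over $Q'$.
This holds for $j=0$. Suppose that it holds for $j-1$.
The connected set $\phi(\mathcal{D}^w_{j-1})\subset Z_\delta\cap Q'$ misses the plane $x_1=25$ and contains $\phi(x^w_j)\in Q_{w_j}$. Hence
\begin{equation}\label{eq:side}
\phi(\mathcal{D}^w_{j-1})\subset Q'_{w_j}.
\end{equation}
By Step~1 and (S2), the first set in the definition of $\mathcal{D}^w_j$ lies over $Q$.
By Step~1 and (S3), the second lies over $Q'$.
The first is connected, and the second is a path from $x^w_{j+1}$ to the point $B^j_{w_j}(x^w_j)$ of the first.
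This completes the induction.

Suppose now that $w\ne w'$ and $\mathcal{D}^w_0=\mathcal{D}^{w'}_0$. Let $j$ be the first index at which the words differ.
The nonempty set $B^{j-1}_{w_{j-1}}\cdots B^1_{w_1}(\mathcal{D}^w_0)$ is contained in both $\mathcal{D}^w_{j-1}$ and $\mathcal{D}^{w'}_{j-1}$.
This contradicts \eqref{eq:side}, since $Q'_+\cap Q'_-=\emptyset$.

Thus $\hat c\le K_1^{-\ell}$ implies $m(\hat H)\ge2^\ell$.
Taking $\ell=\lfloor\log_2m(\hat H)\rfloor+1$ gives $\hat c>K_1^{-\ell}\ge(2m(\hat H))^{-\kappa}$, with $\kappa=\log_2K_1$.
\end{pf}

It remains to count the wells of a network.
Let $n_0$ be its number of inputs, so that $n_0=3$ on the ball and $n_0=2n$ on the torus.
In both cases, $\phi^{-1}(Q)$ is identified with a fixed compact subset of $\R^{n_0}$ defined by finitely many non-strict polynomial inequalities.

Call an activation $G$ \textit{piecewise analytic} if every compact interval is a finite union of closed intervals, on each of which $G$ agrees with a function analytic on a neighborhood of that interval.
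This includes tanh, sigmoid, softplus, GELU, sine and all splines.

\begin{cor}[\textbf{No passive network approximant}]\label{cor:none}
Let $\hat H$ be a feedforward network of any finite width and depth, with piecewise analytic $C^2$ activations.
Every model with this Hamiltonian that satisfies \eqref{eq:close} has $\hat c>0$.
In particular, neither target is a uniform limit of weakly passive SPH-NNs with such activations.
\end{cor}

\begin{pf}
The restriction of $\hat H$ to $\phi^{-1}(Q)$ is definable in the o-minimal structure $\R_{\mathrm{an}}$.
In a definable family of sets, the number of connected components is uniformly bounded \cite{DM}. Hence $m(\hat H)<\infty$.
Every model is $M$-regular for some $M$, and $\varepsilon_0$ is independent of $M$, so Theorem~\ref{thm:main} applies.
An SPH-NN with $C^2$ activations has Lipschitz drift and diffusion on $\X$ in either form, so it is a model.
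\end{pf}

\begin{cor}[\textbf{Defect and network size}]\label{cor:size}
Consider an $M$-regular model satisfying \eqref{eq:close}, whose Hamiltonian network has $N\ge1$ neurons and $L$ hidden layers.
\begin{enumerate}
\item If $G$ is a $C^2$ spline with finitely many pieces, then $\hat c\ge(2N)^{-\kappa_1}$, where $\kappa_1$ depends only on the target, $M$, $L$ and $G$.
\item If $G=\tanh$, then $\hat c\ge\exp(-\kappa_2N^2)$, where $\kappa_2$ depends only on the target and $M$.
\end{enumerate}
\end{cor}

\begin{pf}
For $j$ polynomials of bounded degree in $n_0$ variables, the sets on which all their signs are fixed have $O(j^{n_0})$ connected components in total \cite{PR}.
Partition the input space, one layer at a time, according to the position of each neuron's input relative to the breakpoints of $G$.
Each layer multiplies the number of cells by at most $CN^{n_0}$.
Each final cell is described by $O(N)$ sign conditions, and $\hat H$ is a polynomial on it.
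All degrees are bounded in terms of $L$ and $G$.
A sublevel set in $\phi^{-1}(Q)$ therefore has at most $CN^{n_0}$ components in each cell.
Thus $m(\hat H)\le CN^{n_0(L+1)}$, and Theorem~\ref{thm:main} gives (1).

For (2), the identity $\tanh'=1-\tanh^2$ shows that the neuron outputs, ordered by layer, form a Pfaffian chain of order $N$ and degree at most $2N$.
Replace each inequality defining a sublevel set in $\phi^{-1}(Q)$ by an equation with a squared slack variable.
The sublevel set is then a projection of the zero set of polynomials of bounded degree in the chain and a fixed number of variables.
By Khovanskii's bound, such a zero set has at most $2^{N(N-1)/2}(CN)^{N+C}$ components \cite[Section~3]{GV}.
Hence $\log m(\hat H)\le CN^2$, and (2) follows.
\end{pf}

\begin{rem}
The unforced Stratonovich target is also an It\^o SPHS on $\R^3$ with input matrix $\frac12\sum_i(D\sigma_i)\sigma_i$ and constant input $u\equiv1$.
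It then satisfies the hypotheses of the approximation theorem in \cite{DEO}, and its mean energy is nonincreasing from every initial state.
Since Theorem~\ref{thm:main} allows any drift, no network model covered by Corollary~\ref{cor:none} shares this property on $\mathcal{K}$ under that input.
\end{rem}

The power law in Corollary~\ref{cor:size}(1) cannot be replaced by a more slowly decaying type of bound.

\begin{prop}\label{prop:upper}
Let $G$ be the centered quartic B-spline, and consider the Stratonovich target.
There exist $M$ and $C$ such that, for all large $N$, some $M$-regular SPH-NN satisfies \eqref{eq:close} and $\hat c\le CN^{-1/10}$.
Its networks have one hidden layer and at most $N$ neurons.
\end{prop}

\begin{pf}
Keep $J$, $R$ and $g$ exact.
Extend $H$ and the entries of $\sigma$ from $\mathcal{K}$ to periodic $C^3$ functions.
Convolution with a product of Jackson kernels gives trigonometric polynomials of degree $\Delta$, with bounded coefficients and $C^2$ error $O(\Delta^{-1})$.
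Each is a sum of $O(\Delta^3)$ terms $\psi(\mathbf{n}\cdot x)$, where $|\mathbf{n}|=1$ and $\|\psi\|_{C^3}=O(\Delta^3)$.

Replace $\psi(t)$ by $\sum_j\psi(j\mu)G(t/\mu-j)$.
Derivatives of this sum are B-spline averages of difference quotients of $\psi$, so its $C^2$ error is $O(\mu\|\psi\|_{C^3})$.
Only $O(\mu^{-1})$ neurons are needed on $\mathcal{K}$.
With $\mu=\Delta^{-7}$, the total $C^2$ error is $O(\Delta^{-1})$ and the total number of neurons is $O(\Delta^{10})$.

The $C^2$ bounds give a uniform $M$.
By \eqref{eq:rates}, $\hat r\le r+O(\Delta^{-1})\le O(\Delta^{-1})$.
Choose $\Delta$ to be a sufficiently small multiple of $N^{1/10}$, rounded down.
\end{pf}

\section{Discussion}\label{sec:discussion}
The obstruction lies in the Hamiltonian network.
It cannot be avoided by adding Lipschitz damping, changing the interconnection, or using the true diffusion coefficient, because Theorem~\ref{thm:main} already allows these choices.
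The proof of Corollary~\ref{cor:none} also excludes polynomial and real-analytic Hamiltonians.
For our targets, the condition $\hat r\le0$, which \cite{DEO} assumes in its non-localized passivity result, fails for every sufficiently accurate network considered here.

Each target changes one feature of the setting in \cite{DEO}: either the stochastic integral or the state space.
We claim no lower bound on the defect for the It\^o form on a Euclidean ball.
Our construction does not apply there, because the unforced drift vanishes at interior energy minima.
A process confined to such a minimum set is a bounded martingale and converges, whereas the noise on $Z$ never switches off.

The Hamiltonians are $C^k$ for any prescribed $k$, and we have not produced a $C^\infty$ example.
We do not know whether a Stratonovich example exists in dimension two.
The exponents in the lower bounds depend on $M$, and we have not matched them to the exponent in Proposition~\ref{prop:upper}.

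\section{Conclusion}\label{sec:conclusion}
With Stratonovich noise or angle variables, SPH-NNs can make the passivity defect arbitrarily small but cannot always make it zero.
For the two systems constructed here, exact passivity at a fixed accuracy requires an unbounded number of energy wells.
For the Stratonovich system and fixed-depth spline networks with uniformly regular coefficients, the defect is bounded below by a negative power of the network size, and a negative power is attained with one hidden layer.

\begin{thebibliography}{99}

\bibitem{AE} A.~A. Ahmadi and B.~El Khadir. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. \textit{Systems Control Lett.}, 121:50--53, 2018.

\bibitem{BR} A.~Bacciotti and L.~Rosier. \textit{Liapunov Functions and Stability in Control Theory}. Springer, 2nd edition, 2005.

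\bibitem{Bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \textit{Ann. Inst. Fourier}, 19:277--304, 1969.

\bibitem{BT} B.~Brantner and T.~Tyranowski. Learning deterministic and stochastic forced Hamiltonian systems. arXiv:2608.19688, 2026.

\bibitem{CDM} F.~Cordoni, L.~Di Persio, and R.~Muradore. Stochastic port-Hamiltonian systems. \textit{J. Nonlinear Sci.}, 32:91, 2022.

\bibitem{DEO} L.~Di Persio, M.~Ehrhardt, and Y.~Outaleb. Stochastic port-Hamiltonian neural networks: Universal approximation with passivity guarantees. arXiv:2603.10078, 2026.

\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \textit{Duke Math. J.}, 84:497--540, 1996.

\bibitem{ELL} K.~D. Elworthy, Y.~Le Jan, and X.-M. Li. \textit{On the Geometry of Diffusion Operators and Stochastic Flows}. Lecture Notes in Math. 1720. Springer, 1999.

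\bibitem{GV} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \textit{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.

\bibitem{Hirsch} M.~W. Hirsch. A stable analytic foliation with only exceptional minimal sets. In \textit{Dynamical Systems, Warwick 1974}, Lecture Notes in Math. 468. Springer, 1975.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \textit{Neural Networks}, 3:551--560, 1990.

\bibitem{Kunita} H.~Kunita. \textit{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{KPT} A.~P. Kwossek, D.~J. Pr\"omel, and J.~Teichmann. Universal approximation property of neural stochastic differential equations. arXiv:2503.16696, 2025.

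\bibitem{LF} J.~Liu and M.~Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.

\bibitem{Milnor} J.~Milnor. \textit{Dynamics in One Complex Variable}. Princeton University Press, 3rd edition, 2006.

\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \textit{C. R. Acad. Sci. Paris S\'er. I}, 316:573--577, 1993.

\bibitem{RS} L.~Rosier and E.~D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. arXiv:math/9912007, 1999.

\bibitem{Sacksteder} R.~Sacksteder. On the existence of exceptional leaves in foliations of co-dimension one. \textit{Ann. Inst. Fourier}, 14:221--225, 1964.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \textit{Proc. Sixth Berkeley Symposium}, volume~3, pages 333--359, 1972.

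\bibitem{XS} Y.~Xu and S.~Sivaranjani. Learning dissipative neural dynamical systems. arXiv:2309.16032, 2023.

\bibitem{Zhong} Y.~D. Zhong, B.~Dey, and A.~Chakraborty. Symplectic ODE-Net: Learning Hamiltonian dynamics with control. In \textit{International Conference on Learning Representations}, 2020.

\end{thebibliography}

\end{document}
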